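# Optimal constructions for sensitivity analysis in stochastic chemical kinetics

Claude

*Autonomous unpublished manuscript*

## Abstract

Sensitivity analysis of a stochastic reaction network compares trajectories generated from the same random numbers at different parameter values. Its accuracy depends on how the trajectories are constructed from these numbers. Let $n$ be the system size and $h$ the distance between two parameter vectors. We introduce an exact construction, the gamma time change, for which the difference of particle numbers has variance at most $C(1+nh^2)$, simultaneously for all pairs of parameters. Its cost has the same order as that of Gillespie's method.

This variance bound cannot be improved in order, and the standard methods do not attain it. We prove lower bounds of order $nh$ for Gillespie's direct method with any order of reactions, for the random time change algorithm, and for every Markovian coupling. The gain reaches a factor of order $\sqrt n$.

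A refinement attains the asymptotically best constant among all constructions. It identifies the smallest values of the Sobol' indices which depend on the construction. The same idea makes finite differences converge at the canonical Monte Carlo rate for steady-state sensitivities of every finite irreducible Markov chain.

## Introduction

A stochastic model of a chemical system assigns a law on trajectories to each parameter vector $p$. A simulation program does more: it expresses the trajectory as a function of $p$ and a noise variable $R$ whose law does not depend on $p$. Following Badowski [8], we call such a function a *construction*. Two exact constructions cannot be told apart in a single run. Sensitivity analysis makes several runs with the same $R$, and there they can behave very differently.

The classical constructions are Gillespie's direct (GD) method [14] and the random time change (RTC) algorithm, which Rathinam et al. [20] based on a representation of Kurtz [12]. Badowski [8] observed that replacing GD by RTC can reduce the variance of estimators of Sobol' indices more than thirtyfold, and that the order of reactions in GD matters. He traced these effects to the mean square difference of two outputs sharing their noise. He also noted that some indices themselves depend on the construction. Kouye et al. [17] later studied this dependence.

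Anderson's split coupling [2] often improves on RTC. It was extended to time-dependent rates in [5] and recently to many simultaneous paths by Anderson and Ma [4]. Markovian couplings tailored to an observable appear in [6]. The variance bounds for the split and stacked couplings are linear in the perturbation $h$. For fixed $h$, the variance of finite differences is at most linear in the system size $n$ [22]. Linearity in $h$ looks final, because particle numbers are integers. However, integrality forces it only until the means differ by about one molecule.

We ask whether there is a best construction, and whether it can be run at the cost of an ordinary simulation. Our answers are as follows.

1. The gamma time change (GTC) construction is exact, costs $O(n)$ per unit time, and has difference variance $O(1+nh^2)$ for all pairs of parameters (Theorem 7). Under stability assumptions the bound is uniform in time.
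2. No construction has a smaller order in general (Theorem 9). GD, RTC and all Markovian couplings have variance of order at least $nh$ for $n^{-1/2}\ll h\ll1$, whenever the perturbation affects the net change of concentrations to first order (Theorems 10 and 11).
3. Every Lipschitz linear coupling of the Gaussian approximations of an output can be reproduced, asymptotically, by an exact construction of cost $O(n)$ (Theorem 12). For a scalar output, one construction is then asymptotically best for all pairs of parameters.
4. We determine the smallest total Sobol' indices (Theorem 13). For indices of conditional variances, we reduce the variance of an estimator from [8] by a factor of order up to $n$ (Theorem 14).
5. For a finite irreducible chain observed for time $n$, a variant which needs no deterministic approximation has difference variance $O(1+nh^2)$ for additive functionals (Theorem 15).

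The points of a Poisson process are the values of a gamma process at the integers. Gamma variables, unlike Poisson variables, depend smoothly on their parameter. We therefore generate the gamma process in cells which follow the expected flux of the reaction, so that the same random number serves the same moment of time for every $p$. Rounding errors then do not accumulate.

The ingredients have precedents. Restarting the noise at fixed times is taken from Anderson and Koyama [3]. Gamma bridges are a standard simulation tool [7], and Poisson bridges were used for variance reduction in [9]. Kurtz's strong approximation [18], implemented in [19], couples a network to a diffusion by quantile transformations. It carries an error of order $\log n$, and we do not use it.

Chapter 1 describes the model and Chapter 2 analyses GTC. Chapter 3 contains the lower bounds, Chapter 4 the refinement, and Chapter 5 the applications. Standard facts are collected in Appendix A. The results are asymptotic: we do not compute the constants $C$ or report numerical experiments.

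## Chapter 1. Stochastic chemical models and their constructions

### 1.1 Reaction network in a large volume

Consider $N$ species and $L$ reactions with transition vectors $s_l\in\mathbb Z^N$. The parameter $p$ ranges over a compact convex subset $\mathcal P$ of a Euclidean space, and $n\in\mathbb N$ is the system size.

The Markov process $Y^p$ on $\mathbb N^N$ jumps from $y$ to $y+s_l$ with propensity $a_l(p,y)$, which vanishes if $y+s_l\notin\mathbb N^N$. Its initial state is deterministic and lies within a bounded distance of $nx_0^p$, where $x_0^p$ is $C^2$ in $p$. We assume that, for some $C^2$ functions $\lambda_l$ and some $r$,
$$
|a_l(p,y)-n\lambda_l(p,y/n)|+|\lambda_l(p,y/n)|\le C(1+|y|/n)^r. \tag{1}
$$
Mass action kinetics satisfies (1).

Let $x^p_t$ solve the rate equation $\dot x=F(p,x):=\sum_ls_l\lambda_l(p,x)$. Let $\Phi^p(t,\tau)$ be the fundamental matrix of its linearization along $x^p$. Put
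$$
\lambda^p_l(t)=\lambda_l(p,x_t^p),\qquad Z_t^p=Y_t^p-nx_t^p .
$$

A prime marks an object belonging to a second parameter $p'$, and
$$
h=|p-p'|,\qquad \kappa=1+\sqrt n\,h .
$$
Positive constants $c,C$ never depend on $n,p,p'$ or time. For a random quantity $X$, the notation $X=O(b)$ means that $\|X\|_q\le C_qb$ for every $q\ge2$. Such bounds can be multiplied, by Hölder's inequality. Matrices carry the Frobenius norm, and the variance of a vector is the sum of the variances of its coordinates.

The time set $\mathcal T$ is either $[0,T]$ with integer $T$, or $[0,\infty)$. We assume the following on $\mathcal T$.

- **(A1)** The $x^p_t$ lie in a compact set, $|x_t'-x_t|\le Ch$, and $|\Phi^p(t,\tau)|\le Ce^{-c(t-\tau)}$ for $\tau\le t$.
- **(A2)** $Y^p$ is nonexplosive and $Z^p_t=O(\sqrt n)$.
- **(A3)** $|\lambda_l^{p'}(t)-\lambda_l^p(t)|\le Ch\,\lambda_l^p(t)$.

None of these concerns a coupling. On a bounded time set they are mild.

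**Lemma 1.** *Let $\mathcal T$ be bounded. Suppose that for some vector $v$ with positive coordinates*
$$
\sum_{l:\,v\cdot s_l>0}a_l(p,y)\le C(n+|y|).
$$
*Then (A1) and (A2) hold. Condition (A3) holds if all $\lambda_l^p(t)$ are positive. It also holds for mass action kinetics with positive rate constants, if each coordinate of $x_0^p$ is either positive on $\mathcal P$ or identically zero.*

The proof is in Appendix B. An example with $\mathcal T=[0,\infty)$ is the many births – many deaths network of [8] with positive initial concentration. There $Y_t$ is the sum of a binomial and an independent Poisson variable, and $x_t$ is bounded away from zero.

### 1.2 Constructions and sensitivity indices

Let $\Lambda_l(t)=\int_0^ta_l(p,Y_\tau)\,d\tau$. Let $M_l(t)$ be the number of firings of reaction $l$ up to time $t$, minus $\Lambda_l(t)$.

RTC takes independent unit Poisson processes $\Pi_l$, the same for all $p$, and solves
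$$
Y_t=Y_0+\sum_ls_l\Pi_l(\Lambda_l(t)).
$$
GD runs a single unit Poisson process at the total propensity. It selects the $i$-th reaction by inverting the cumulative propensities at the $i$-th uniform variable.

For an output $f(p,R)$ define
$$
\operatorname{err}(p,p')=\mathbb E|f(p',R)-f(p,R)|^2,\qquad v(p,p')=\operatorname{Var}\big(f(p',R)-f(p,R)\big).
$$
These differ by the squared difference of the means, which is the same for all constructions.

Let $P\in\mathcal P$ be independent of $R$ and have independent coordinates. Let $P^{(J)}$ be obtained by redrawing the coordinates in $J$. Write $V^{tot}_{P_J}$ for the unnormalized total Sobol' index of $f(P,R)$, and $\widetilde V^{tot}_{P_J}$ for that of $\mathbb E(f(P,R)\mid P)$. Then
$$
V_{P_J}^{tot}=\tfrac12\mathbb E\operatorname{err}(P,P^{(J)})=\widetilde V_{P_J}^{tot}+\tfrac12\mathbb E\,v(P,P^{(J)}). \tag{2}
$$
For scalar $f$, scheme ET of [8] estimates $\widetilde V^{tot}_{P_k}$ without bias from independent noises $R_0,R_1$:
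$$
\widehat V_k=\tfrac12\prod_{j=0}^1\big(f(P,R_j)-f(P^{(k)},R_j)\big),\qquad 4\,\mathbb E\widehat V_k^2=\mathbb E\big[\operatorname{err}(P,P^{(k)})^2\big]. \tag{3}
$$
Thus $v$ governs finite differences, the indices (2), and the accuracy of (3).

### 1.3 Linearization

**Lemma 2.** *The oscillations of $M_l$ and $Z$ over a time interval of length one are $O(\sqrt n)$. Moreover,*
$$
a_l(p,Y_t)=n\lambda_l^p(t)+\nabla_x\lambda_l(p,x_t)Z_t+O(1), \tag{4}
$$
$$
Z_t=\sum_l\int_0^t\Phi^p(t,\tau)s_l\,dM_l(\tau)+O(1). \tag{5}
$$
*In particular, $\mathbb EZ_t=O(1)$.*

*Proof.* Use Taylor's formula if $|Z_t|\le n$, and (1) otherwise. The remainder in (4) is then at most $C(1+|Z_t|^2/n)(1+|Z_t|/n)^r$, which is $O(1)$ by (A2). Hence $a_l=O(n)$, and (F2) of Appendix A bounds the oscillation of $M_l$. By (4),
$$
dZ_t=\big(\nabla_xF(p,x_t)Z_t+O(1)\big)\,dt+\sum_ls_l\,dM_l(t).
$$
This bounds the oscillation of $Z$. Variation of constants and (A1) give (5). ∎

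## Chapter 2. The gamma time change construction

### 2.1 Gamma clocks

Let $Q(m,\cdot)$ be the quantile function of the gamma law with shape $m$ and scale one.

**Construction 1 (gamma clock).** Let $m_1,m_2,\dots$ be positive numbers, called shapes, with $u_i:=m_1+\dots+m_i\to\infty$. Let $U_i$ and $U_{i,j}$ be independent uniform variables.

1. Set $\gamma_i=Q(m_i,U_i)$ and $G(u_i)=\gamma_1+\dots+\gamma_i$.
2. The integers cut the cell $(u_{i-1},u_i]$ into pieces of lengths $d_1,d_2,\dots$. Share the increment $\gamma_i$ among them in proportion to $Q(d_j,U_{i,j})$. This defines $G$ at every integer.
3. Let $\Pi(u)$ be the number of integers $k\ge1$ with $G(k)\le u$.

By (F1), the increments of $G$ over the pieces are independent gamma variables whose shapes are the lengths of the pieces. Hence the $G(k)-G(k-1)$ are independent standard exponential variables. So $\Pi$ is a unit Poisson process, whatever the shapes are.

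**Construction 2 (GTC).** On each time interval $[j,j+1]$ proceed as follows.

1. For each reaction choose deterministic shapes with
$$
m_{l,i}(p)\ge1/n,\qquad |m_{l,i}(p)-\lambda_l^p(j+i/n)|\le C/n\qquad(i\le n),
$$
and $m_{l,i}(p)=1$ for $i>n$.
2. Build a gamma clock for each reaction. The uniform variables are fresh for each reaction and interval, and common to all $p$.
3. Starting from $Y^p_j$, run RTC with these clocks for one unit of time.

For each $p$ this is RTC with independent Poisson processes, so it is exact. Inaccurate shapes would affect only the coupling. On a bounded time set, Euler's method with step $1/n$ supplies admissible shapes. Counting a gamma quantile as one operation, the expected cost is $O(n)$ per unit time.

### 2.2 Clocks for different parameters

**Lemma 3.** *For $0<a<b$, uniform $U$ and $q\ge2$,*
$$
\|Q(b,U)-Q(a,U)-(b-a)\|_q\le\frac{b-a}{a}\,\|Q(a,U)-a\|_q .
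$$

*Proof.* Put $X_1=(Q(b,\cdot)-Q(a,\cdot))/(b-a)$ and $X_2=Q(a,\cdot)/a$. Both have integral one. By (F3), $X_1$ is nondecreasing and $X_1/X_2$ is nonincreasing. So $X_2-X_1$ is nonpositive before some $u_0\in(0,1)$ and nonnegative after it. For $\phi(x)=|x-1|^q$, convexity gives
$$
\phi(X_2)-\phi(X_1)\ge\dot\phi(X_1)(X_2-X_1)\ge\dot\phi(X_1(u_0))(X_2-X_1).
$$
The right side integrates to zero. ∎

For two clocks put $S(i)=G(u_i)-u_i$ and $\Delta=S'-S$. Given an index $i_0$, define for any sequence $X$
$$
[X]=\sup_{i\ge0}\frac{|X(i)-X(i_0)|}{1+|u_i-u_{i_0}|/\sqrt n}.
$$

**Definition 4.** Two clocks are *matched at $i_0$* if their shapes are bounded by $C$, satisfy $c\le m_i'/m_i\le C$, and
$$
\Delta(i_0)=O(\kappa),\qquad[\Delta]=O(\sqrt\kappa),\qquad[u'-u]=O(\kappa). \tag{6}
$$

Since the shapes are comparable, the definition is symmetric in the two clocks.

**Lemma 5.** *Suppose two clocks share their uniform variables. Suppose their shapes equal one for $i>n$, and for $i\le n$ satisfy*
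$$
c/n\le m_i,m_i'\le C,\qquad|m_i'-m_i|\le C\big(h\min(m_i,m_i')+1/n\big). \tag{7}
$$
*Then they are matched at every $i_0\le n$, and $[S]=O(n^{1/4})$.*

*Proof.* Let $a=\min(m_i,m_i')$. Then $|m_i'-m_i|/a\le C(h+1/(na))\le C$, so the shapes are comparable. Summing (7) gives $[u'-u]\le C\kappa$.

Since $a\le C$, we have $\mathbb EQ(a,U)^q=\Gamma(a+q)/\Gamma(a)\le C_qa$. The variables $\delta_i=\Delta(i)-\Delta(i-1)$ are independent and centered, and vanish for $i>n$. Lemma 3 gives
$$
\mathbb E|\delta_i|^q\le C_q\Big(h+\frac1{na}\Big)^qa\le C_q(h^qm_i+1/n). \tag{8}
$$
By (F2), for every $\mu\ge1$,
$$
\max_{i:\,|u_i-u_{i_0}|\le\mu}|\Delta(i)-\Delta(i_0)|=O(1+h\sqrt\mu).
$$
Taking $\mu=Cn$ gives $\Delta(i_0)=O(\kappa)$. Taking $\mu=2^k\sqrt n$ and summing over $k\ge0$ with weights $2^{1-k}$ gives $[\Delta]=O(1+hn^{1/4})$. This is $O(\sqrt\kappa)$ because $h$ is bounded. The same argument with $\mathbb E|\gamma_i-m_i|^q\le C_qm_i$ bounds $[S]$. ∎

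### 2.3 From clocks to numbers of firings

Each run reads its clock at a random position which depends on that clock. The next lemma deals with this by always looking forward from the run which lags behind. It uses no scaling assumption on the propensities.

**Lemma 6.** *Consider two RTC runs, each driven by independent gamma clocks, with arbitrary dependence between the runs. The initial states and shapes may be random, if they are independent of the random numbers used to build the clocks.*

*Fix a reaction and a time. Let $\Lambda$ be its integrated propensity and $M=\Pi(\Lambda)-\Lambda$. Suppose that its two clocks are matched at $i_0$, and that $M$, $M'$, $\Lambda-u_{i_0}$, $\Lambda'-u'_{i_0}$ are $O(\sqrt n)$. Put $H=(\Lambda'-u'_{i_0})-(\Lambda-u_{i_0})$. Then*
$$
\|M'-M+\Delta(i_0)\|_q\le C_q(\kappa+\|H\|_q)^{1/2}.
$$
*If $[S]=O(n^{1/4})$, then also $M=-S(i_0)+O(n^{1/4})$.*

*Proof.* In the first two steps we consider one run, conditionally on its initial state, its shapes and its other clocks. Whether $\Lambda$ exceeds a level $u$ is decided by the points of $\Pi$ in $[0,u]$. Hence $\Lambda$ is a stopping time for $\Pi$. For the same reason,
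$$
I=\min\{i:G(u_i)>\Lambda\}
$$
is a stopping time for the filtration generated by the values of $G$ on $[0,u_i]$, $i\ge0$.

*Step 1: rounding.* Let $\nu=\Pi(\Lambda)$, and let $\bar m$ be an integer bound for the shapes. From $G(u_{I-1})\le\Lambda<G(u_I)$ and $G(\nu)\le\Lambda<G(\nu+1)$ we get $\nu<u_I<\nu+\bar m+1$. Therefore
$$
0<G(u_I)-\Lambda\le G(\nu+\bar m+1)-\Lambda .
$$
By the strong Markov property, the right side is a gamma variable with shape $\bar m+1$. Thus
$$
G(u_I)=\Lambda+O(1),\qquad M=-S(I)+O(1),\qquad u_I-u_{i_0}=O(\sqrt n). \tag{9}
$$
The last assertion of the lemma follows.

*Step 2: forward increments.* For $0<\varepsilon\le1/2$ let
$$
\Xi_\varepsilon=\sup_{i\ge I}\big(|S(i)-S(I)|-\varepsilon(u_i-u_I)\big).
$$
A gamma variable $\gamma$ with shape $m$ satisfies $\mathbb Ee^{\pm\varepsilon(\gamma-m)}\le e^{\varepsilon^2m}$. Hence
$$
\exp\big(\pm\varepsilon(S(I+k)-S(I))-\varepsilon^2(u_{I+k}-u_I)\big),\qquad k\ge0,
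$$
are supermartingales. It follows that $\mathbb P(\Xi_\varepsilon>z)\le2e^{-\varepsilon z}$, so $\Xi_\varepsilon=O(1/\varepsilon)$.

*Step 3: the lag.* Apply (9) to the primed run. Comparability of the shapes gives $u_{I'}-u_{i_0}=O(\sqrt n)$. By (6),
$$
\Delta(I')=\Delta(i_0)+O(\sqrt\kappa),\qquad u'_{I'}-u_{I'}=u'_{i_0}-u_{i_0}+O(\kappa).
$$
Consequently
$$
G(u_{I'})=G'(u'_{I'})-\Delta(I')-(u'_{I'}-u_{I'})=\Lambda+H+O(\kappa).
$$
Put $z=(u_{I'}-u_I)_+$. On $\{I\le I'\}$ we have
$$
z/2-\Xi_{1/2}\le G(u_{I'})-G(u_I)\le G(u_{I'})-\Lambda .
$$
Hence $\|z\|_q\le C_q(\kappa+\|H\|_q)$.

*Step 4: conclusion.* By (9) for both runs,
$$
M'-M=-\Delta(I')-\big(S(I')-S(I)\big)+O(1).
$$
On $\{I\le I'\}$ we have $|S(I')-S(I)|\le\Xi_\varepsilon+\varepsilon z$. Taking $\varepsilon=\frac12(\kappa+\|H\|_q)^{-1/2}$ proves the bound on this event. Exchanging the runs proves it on the complement. ∎

### 2.4 Variance of differences

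**Theorem 7.** *Under (A1)–(A3), GTC satisfies*
$$
\|Z_t^{p'}-Z_t^p\|_q\le C_q\big(1+\sqrt n\,|p-p'|\big)
$$
*for all $q\ge2$, $n\ge1$, $p,p'\in\mathcal P$ and $t\in\mathcal T$. In particular,*
$$
\operatorname{Var}(Y_t^{p'}-Y_t^p)\le C\big(1+n|p-p'|^2\big).
$$

*Proof.* Let $D=\sup_t\|Z_t'-Z_t\|_q$, which is finite by (A2). Fix a reaction $l$ and $t\in[j,j+1]$, and put $i_0=\lfloor n(t-j)\rfloor$. Assumption (A3) implies (7), so the two clocks are matched at $i_0$.

Let $\Lambda$ and $M$ be the increments of $\Lambda_l$ and $M_l$ over $[j,t]$. Since $\lambda_l^p$ is Lipschitz in time, $u_{i_0}=n\int_j^t\lambda_l^p+O(1)$. By (4),
$$
\Lambda-u_{i_0}=\int_j^t\nabla_x\lambda_l(p,x_\tau)Z_\tau\,d\tau+O(1).
$$
This is $O(\sqrt n)$. Subtracting it from the primed identity gives $\|H\|_q\le C_q(\kappa+D)$. Lemma 6 now yields
$$
\|M'-M\|_q\le C_q(\kappa+\sqrt D).
$$

By (A1) and Duhamel's formula, $\Phi^p(t,\tau)$ and $\partial_\tau\Phi^p(t,\tau)$ are bounded by $Ce^{-c(t-\tau)}$. Their differences between $p$ and $p'$ are bounded by $Che^{-c(t-\tau)}$. Split the integral (5) at the integers, integrate by parts on each piece, and subtract the expressions for $p$ and $p'$. The piece starting at $j$ has norm at most
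$$
C_qe^{-c(t-j)}\big(h\sqrt n+\kappa+\sqrt D\big).
$$
Summing gives $D\le C_q(\kappa+\sqrt D)$, and hence $D\le C_q\kappa$. ∎

The only property of the clocks used here is that they are matched. Substituting the result into Lemma 6 gives, for $t\le1$,
$$
M_l'(t)-M_l(t)=-\Delta_l(\lfloor nt\rfloor)+O(\sqrt\kappa). \tag{10}
$$
By Taylor's formula, the variance bound also holds for outputs $ng(Y_t/n)$, where $g$ has bounded second derivatives.

### 2.5 Very small perturbations

For $nh<1$ a small change improves the bound further. Include in the noise a uniformly shifted cubic grid of mesh $1/n$ in the parameter space. For all $p$ in a cube, use the shapes of one fixed point of $\mathcal P$ in that cube. Given the shift, these shapes are admissible in Construction 2.

**Theorem 8.** *Let $\mathcal T=[0,1]$ and let the initial state be independent of $p$. Suppose that on the reachable states*
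$$
|a_l(p,y)-a_l(p',y')|\le C\big(|y-y'|+h(n+|y|)\big).
$$
*Then this version of GTC satisfies*
$$
\operatorname{Var}(Y_t'-Y_t)\le C\big(\min(nh,1)+nh^2\big).
$$

*Proof.* By Theorem 7 we may assume $nh\le1$. The parameters lie in different cubes with probability at most $Cnh$. In that case Theorem 7 gives $\mathbb E|Y'_t-Y_t|^2\le C$.

Otherwise both runs use the same Poisson processes. Then $\Lambda_l(t)$ and $\Lambda_l'(t)$ are both stopping times for $\Pi_l$, given the other processes. Optional stopping gives
$$
\mathbb E|\Pi_l(\Lambda_l')-\Pi_l(\Lambda_l)|=\mathbb E(M_l'-M_l)^2=\mathbb E|\Lambda_l'-\Lambda_l|.
$$
Gronwall's inequality first bounds $\mathbb E|Y_t'-Y_t|$, and hence these three quantities, by $Cnh$. Then
$$
\mathbb E|Y_t'-Y_t|^2\le Cnh+C\int_0^t\mathbb E|Y_\tau'-Y_\tau|^2\,d\tau,
$$
and a second application finishes the proof. ∎

## Chapter 3. Lower bounds for different constructions

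From here to the end of Section 5.2 we take $\mathcal T=[0,1]$. Any fixed horizon can be rescaled to this one.

### 3.1 Arbitrary constructions

Consider the output $f(p,R)=BY_1^p$, where $B$ is a $d\times N$ matrix. Put
$$
w_l^p(t)=B\Phi^p(1,t)s_l,\qquad\Sigma(p)=\sum_l\int_0^1w_l^p(w_l^p)^T\lambda_l^p\,dt .
$$
This is the covariance in the linear noise approximation. Let $\varrho$ be the Bures distance between covariance matrices, described in (F5). For $d=1$ it is the difference of standard deviations.

**Theorem 9.** *Every construction satisfies*
$$
v(p,p')^{1/2}\ge\sqrt n\,\varrho(\Sigma(p),\Sigma(p'))-C .
$$
*If $f$ is integer valued and $\theta$ is the fractional part of the difference of the means, then also $v(p,p')\ge\theta(1-\theta)$.*

*Proof.* By (5), $BZ_1=\sum_l\int w_l\,dM_l+O(1)$. Since $\mathbb Ea_l=n\lambda_l^p+O(1)$, the sum has covariance $n\Sigma(p)+O(1)$. So (F5) gives
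$$
\varrho\big(\operatorname{Cov}f(p,R),\,n\Sigma(p)\big)\le C, \tag{11}
$$
and then the first claim. The second follows from $\mathbb E(X-k)(X-k-1)\ge0$, where $X$ is the integer valued difference and $k=\lfloor\mathbb EX\rfloor$. ∎

For a pure birth process with propensity $np$, $p\in[1,2]$, every construction has
$$
v(p,p')\ge\max\big\{n(\sqrt{p'}-\sqrt p)^2,\ \theta(1-\theta)\big\},
$$
where $\theta$ is the fractional part of $nh$. Thus no term of the bound in Theorem 8 can be improved in order.

### 3.2 Markovian couplings

Let $b(p)=x_1^p-x_0^p$. Call a coupling *co-adapted* if $\sum_ls_lM_l$ and $\sum_ls_lM_l'$ are martingales in one filtration. This covers every Markovian coupling, meaning one in which each process keeps its transition rates given the joint past. In particular it covers the split and stacked couplings.

**Theorem 10.** *Every co-adapted coupling satisfies*
$$
\operatorname{Var}(Y_1'-Y_1)\ge cn|b(p')-b(p)|-C(1+nh^2).
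$$

*Proof.* Let $X=\sum_ls_l(M_l'-M_l)$. By (5),
$$
Z_1'-Z_1=\int_0^1\Phi^p(1,t)\,dX_t+O(\kappa).
$$
The jumps of the martingale $X$ are those of $Y'-Y$, so they are integer vectors. The matrices $\Phi^p(1,t)$ have bounded inverses. Therefore
$$
\mathbb E\Big|\int_0^1\Phi^p(1,t)\,dX_t\Big|^2\ge c\,\mathbb E\sum_{t\le1}|X_t-X_{t-}|^2\ge c\,\Big|\mathbb E\sum_{t\le1}(X_t-X_{t-})\Big|.
$$
By Lemma 2, the last expectation is $n(b(p')-b(p))+O(1)$. ∎

### 3.3 GD and RTC constructions

These constructions need not be co-adapted, so they require a separate argument.

**Theorem 11.** *Suppose all $\lambda_l^p(t)$ are positive. Then RTC, and GD with any order of reactions, satisfy*
$$
\operatorname{Var}(Y_1'-Y_1)\ge cn|b(p')-b(p)|-C(\sqrt n+nh^2).
$$

*Proof.* Divide the positions of the Poisson points by $n$. The noise becomes a Poisson measure $\Pi$ with intensity $n$, on $[0,\infty)\times\{1,\dots,L\}$ for RTC and on $[0,\infty)\times[0,1]$ for GD. Let $\widetilde\Pi$ be the compensated measure.

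We have $M_l(t)=\widetilde\Pi(A_l(t))$ for the following random sets. For RTC, $A_l(t)=[0,\Lambda_l(t)/n]\times\{l\}$. For GD,
$$
A_l(t)=\Big\{\Big(\tfrac1n\textstyle\sum_k\Lambda_k(\tau),\,y\Big):\ \tau\le t,\ \alpha_{l-1}(\tau-)<y\le\alpha_l(\tau-)\Big\},\qquad\alpha_l=\frac{a_1+\dots+a_l}{a_1+\dots+a_L}.
$$
Let $\bar A_l(t)$ be the deterministic set obtained by replacing each $a_k$ by $n\lambda_k^p$.

Put $\zeta=(1+\sup_t|Z_t|)/n$, which is $O(n^{-1/2})$. When $\zeta$ is below a small constant, positivity implies that the times at which the random and deterministic clocks reach a given level differ by at most $C\zeta$. So do the boundaries of $A_l(t)$ and $\bar A_l(t)$. The probability of the opposite event decays faster than any power of $n$. Hence the symmetric difference of the two sets has measure $O(n^{-1/2})$.

Both indicators are predictable in the first coordinate; for RTC we condition on the other reactions. By (F2), $M_l(t)=\widetilde\Pi(\bar A_l(t))+O(n^{1/4})$.

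For $z\in\bar A_l(1)$, let $t^p(z)$ be the time at which $z$ enters $\bar A_l(\cdot)$, and put
$$
j^p(z)=s_l,\qquad\varphi^p(z)=\Phi^p(1,t^p(z))\,j^p(z).
$$
Set $j^p=\varphi^p=0$ elsewhere. Integration by parts in (5) gives
$$
Z_1^p=\int\varphi^p\,d\widetilde\Pi+O(n^{1/4}). \tag{12}
$$

By positivity, the boundaries of the sets $\bar A_l(1)$ and the times $t^p(z)$ are Lipschitz in $p$. So $\{j'\ne j\}$ has measure at most $Ch$. On a set of bounded measure containing both supports,
$$
c|j'-j|-Ch\le|\varphi'-\varphi|\le C|j'-j|+Ch .
$$
Since $j^p$ is integer valued and $\int j^p=b(p)$, it follows that
$$
c|b(p')-b(p)|-Ch^2\le\|\varphi'-\varphi\|_{L^2}^2\le Ch. \tag{13}
$$
The integral of $\varphi'-\varphi$ against $\widetilde\Pi$ has variance $n\|\varphi'-\varphi\|_{L^2}^2$. Together with (12) and (13), this proves the theorem. ∎

The function $j'-j$ shows where the order of reactions enters GD. Moving the boundary between two neighbouring reactions contributes only if their transition vectors differ. This agrees with the benefit of grouping similar reactions observed in [8].

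Suppose $b$ has a nonzero derivative in the direction of the perturbation, and take $h=K/\sqrt n$ with a large constant $K$. Then GTC has bounded variance, while all couplings in Theorems 10 and 11 have variance at least $c\sqrt n$.

## Chapter 4. Asymptotically optimal constructions

Assume now that $\Sigma(p)$ is invertible on $\mathcal P$.

**Theorem 12.** *Let $A(p)$ be a Lipschitz family of matrices with $A(p)A(p)^T=\Sigma(p)$, and let $\varepsilon>0$. There is an exact construction with expected cost $O(n)$, whose noise includes a standard normal vector $\xi$, such that for all $p,p'$*
$$
\big\|B(Z_1'-Z_1)-\sqrt n\,(A(p')-A(p))\xi\big\|_2\le\varepsilon\sqrt n\,h+C_\varepsilon .
$$
*This construction also satisfies the conclusion of Theorem 7.*

For a scalar output take $A=\Sigma^{1/2}$, and denote the resulting difference variance by $v^*$. By Theorem 9, every other construction obeys
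$$
v^*(p,p')^{1/2}\le v(p,p')^{1/2}+\varepsilon\sqrt n\,h+C_\varepsilon\qquad\text{for all }p,p'. \tag{14}
$$
The exact minimum of $v$ is attained by inverting the distribution function of the output, which requires solving the master equation. Inequality (14) approaches that minimum at the cost of one simulation.

*Proof of Theorem 12.* We prescribe the sums of the $\gamma_{l,i}$ over finitely many blocks. Fix a large integer $K$. Constants $C_0$ do not depend on $K$; other constants, including those in $O(\cdot)$, may. For bounded $n$ the claim is trivial, so let $n$ be large.

*Step 1: block averages.* A block $\beta$ consists of a reaction $l$ and an interval $((k-1)/K,k/K]$. We write $i\in\beta$ if $i/n$ lies in this interval. Put $\omega_\beta=\int_\beta\lambda_l^p\,dt$. By (A3), $\omega_\beta$ is either identically zero or bounded below on $\mathcal P$. In the second case call $\beta$ active, and on it define
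$$
\bar w_\beta=\omega_\beta^{-1}\int_\beta w_l^p\lambda_l^p\,dt,\qquad e_l^p(t)=w_l^p(t)-\bar w_\beta .
$$
On the other blocks put $e^p_l=0$.

The derivative $\partial_tw_l^p$ is bounded and Lipschitz in $p$. By (A3), the probability measure $\lambda_l^p\,dt/\omega_\beta$ changes by at most $C_0h$ in total variation. Therefore
$$
|e_l^p|\le C_0/K,\qquad|e_l^{p'}-e_l^p|\le C_0h/K. \tag{15}
$$

Let $W$ have columns $\sqrt{\omega_\beta}\,\bar w_\beta$, one for each active block, and let $\Sigma_K=WW^T$. Then
$$
\Sigma-\Sigma_K=\sum_l\int_0^1e_le_l^T\lambda_l^p\,dt .
$$
This matrix and its Lipschitz constant in $p$ are bounded by $C_0/K^2$. So $\Sigma_K$ is invertible for large $K$. Put $A_K=\Sigma_K^{1/2}\Sigma^{-1/2}A$. The square root is smooth on positive definite matrices, so $A_K-A$ has Lipschitz constant at most $C_0/K^2$.

*Step 2: the construction.* The matrices $E=\Sigma_K^{-1/2}W$ and $\Sigma^{-1/2}A$ have orthonormal rows. Add independent standard normal vectors $\xi,\xi_0$ to the noise, and set
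$$
\eta^p=-E^T\Sigma^{-1/2}A\xi+(\mathrm{Id}-E^TE)\xi_0 .
$$
For each $p$ this vector is standard normal. Moreover $W\eta=-A_K\xi$ and $\eta'-\eta=O(h)$.

Generate the $\gamma_{l,i}$ as in GTC. For an active block put $\mu_\beta=\sum_{i\in\beta}m_{l,i}=n\omega_\beta+O(1)$. Replace the increments in this block by
$$
\gamma_{l,i}^*=\gamma_{l,i}\,\frac{Q(\mu_\beta,\Psi(\eta_\beta))}{\sum_{k\in\beta}\gamma_{l,k}},
$$
where $\Psi$ is the standard normal distribution function. Leave the other increments unchanged and continue as in GTC.

By (F1), for each $p$ the new increments have the same joint law as the old ones. So the construction is exact.

*Step 3: the new clocks are matched.* Fix an active block. Let $\theta_\beta(i)$ be the fraction of $\mu_\beta$ contributed by indices up to $i$. Let $S_\beta(i)$ be the sum of $\gamma_{l,k}-m_{l,k}$ over $k\in\beta$, $k\le i$, and let $S_\beta$ be the full sum.

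Let $\hat\theta(i)\in[0,1]$ be the corresponding fraction of $\sum_{k\in\beta}\gamma_{l,k}$. Then
$$
\hat\theta(i)-\theta_\beta(i)=\big(S_\beta(i)-\hat\theta(i)S_\beta\big)/\mu_\beta,
$$
whose maximum modulus is $O(n^{-1/2})$ by (F2). The replacement changes the partial sum up to $i$ by
$$
\hat\theta(i)\big(Q(\mu_\beta,\Psi(\eta_\beta))-\mu_\beta-S_\beta\big).
$$
Put $X_\beta=\sqrt{\mu_\beta}\,\eta_\beta-S_\beta$. By (F4),
$$
\sup_i\Big|S_l^*(i)-S_l(i)-\sum_\beta\theta_\beta(i)X_\beta\Big|=O(1), \tag{16}
$$
where the sum runs over the active blocks of reaction $l$.

From (7), Lemma 5 and $\mu_\beta\ge cn$ we obtain
$$
X_\beta=O(\sqrt n),\qquad X_\beta'-X_\beta=O(\kappa),\qquad\sup_i|\theta_\beta'-\theta_\beta|\le C(h+1/n),\qquad[\theta_\beta]+[\theta'_\beta]\le Cn^{-1/2}.
$$
Thus (16) and Lemma 5 show that the new clocks are matched at every $i_0\le n$, and that $[S_l^*]=O(n^{1/4})$. So Theorem 7 and (10) hold for the new construction.

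*Step 4: the output.* Put $r_l(t)=M_l(t)+S_l^*(\lfloor nt\rfloor)$. By Lemma 6 and (10), $r_l=O(n^{1/4})$ and $r_l'-r_l=O(\sqrt\kappa)$. Integrate by parts in (5) and use $hn^{1/4}\le C\sqrt\kappa$. This gives
$$
B(Z_1'-Z_1)=\ell(p')-\ell(p)+O(\sqrt\kappa),\qquad\ell(p)=-\sum_l\sum_{i\le n}w_l^p(i/n)(\gamma_{l,i}^*-m_{l,i}).
$$

Now insert (16) and sum by parts. Inactive blocks have bounded total shape, so they contribute $O(1)$. On an active block, $\sum_{i\in\beta}w_l(i/n)m_{l,i}/\mu_\beta=\bar w_\beta+O(1/n)$. Hence
$$
\ell(p)=\sqrt n\,A_K(p)\xi-\rho(p)+O(1),\qquad\rho(p)=\sum_l\sum_{i\le n}e_l^p(i/n)(\gamma_{l,i}-m_{l,i}).
$$
The terms of $\rho(p')-\rho(p)$ are independent and centered. By (8) and (15), $\|\rho(p')-\rho(p)\|_2\le C_0\kappa/K$.

The norm in the theorem is therefore at most $C_0\kappa/K+C\sqrt\kappa$. Choose $K\ge2C_0/\varepsilon$ and use $C\sqrt\kappa\le\varepsilon\kappa/2+C_\varepsilon$.

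Finally, $E$ and $\Sigma^{-1/2}A$ are needed only to accuracy $O(1/n)$, which takes $O(n)$ operations. Orthonormalizing the rows of the approximations preserves exactness, and the resulting errors are absorbed in the $O(1)$ terms. ∎

## Chapter 5. Applications to sensitivity analysis

### 5.1 Smallest total sensitivity indices

Keep the output and assumptions of Chapter 4. By (2), the part of a total index which depends on the construction is
$$
\mathcal I_J=V_{P_J}^{tot}-\widetilde V_{P_J}^{tot}.
$$
When $J$ contains all parameters, this is the interaction index $V_{P,R}$ between parameters and noise.

**Theorem 13.** *Take infima over all exact constructions, and let $n\to\infty$.*

1. *If $d=1$, then $n^{-1}\inf\mathcal I_J$ converges to the total index of $\Sigma(P)^{1/2}$ with respect to $P_J$.*
2. *For any $d$, $n^{-1}\inf V_{P,R}$ converges to $\inf_S\mathbb E\,\varrho(S,\Sigma(P))^2$, where $S$ ranges over covariance matrices.*

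*Both limits are approached arbitrarily closely by constructions of cost $O(n)$. In part 1 these do not depend on $J$ or on the law of $P$.*

*Proof.* Part 1 follows from (2) and Theorems 9 and 12.

For part 2 let $f_0=f-\mathbb E(f\mid P)$, and let $nS$ be the covariance of $\mathbb E(f_0\mid R)$. Conditioning on $P$ and using (F5), we get
$$
V_{P,R}=\mathbb E|f_0-\mathbb E(f_0\mid R)|^2\ge\mathbb E\,\varrho\big(nS,\operatorname{Cov}(f\mid P)\big)^2 .
$$
With (11) this gives the lower bound.

For the upper bound it suffices, by continuity, to consider invertible $S$. Take
$$
A(p)=S^{-1/2}\big(S^{1/2}\Sigma(p)S^{1/2}\big)^{1/2}.
$$
This family is Lipschitz, $AA^T=\Sigma$, and $|A-S^{1/2}|=\varrho(S,\Sigma)$. For an independent copy $P'$ of $P$,
$$
\tfrac12\mathbb E|A(P)-A(P')|^2\le\mathbb E|A(P)-S^{1/2}|^2 .
$$
Apply Theorem 12 and (2), and let $\varepsilon\to0$. ∎

The minimization in part 2 is the Wasserstein barycenter problem [1] for the Gaussian approximations.

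### 5.2 Sensitivity indices of the conditional variance

Consider one species, with all $\lambda_l^p(t)$ positive. Let $Y$ and $\widehat Y$ be runs with independent noises. The output
$$
g(p,R)=\frac{(Y_1^p-\widehat Y_1^p)^2}{2n}
$$
has mean $\operatorname{Var}(Y_1^p)/n$. Applying (3) to $g$ therefore estimates a total index of the conditional variance.

Let $P=p_0+\delta\widetilde P\in\mathcal P$, where $\widetilde P$ is a fixed bounded vector with independent nonconstant coordinates. Suppose $\partial_kb(p_0)\ne0$.

**Theorem 14.** *There are $K,\delta_0>0$ such that the following holds for $K/\sqrt n\le\delta\le\delta_0$. GTC gives $\operatorname{Var}\widehat V_k\le C\delta^4$. RTC, and GD with any order of reactions, give $\operatorname{Var}\widehat V_k\ge c\delta^2$.*

The number of simulations is the same in each case. At $\delta=K/\sqrt n$, the inefficiency constant of [8], which is variance times number of simulations, thus falls by a factor of order at least $n$.

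*Proof.* With $X=Z_1-\widehat Z_1$ we have $g'-g=(X'-X)(X'+X)/(2n)$. For GTC, Theorem 7 gives $g'-g=O(\kappa/\sqrt n)$. Then (3) gives $\mathbb E\widehat V_k^2\le C\delta^4$. In particular the estimated index, which is the same for all constructions, is at most $C\delta^2$.

For RTC and GD put $\mathcal J(\varphi)=\int\varphi\,d(\Pi-\widehat\Pi)$. By (12),
$$
g'-g=\frac{\mathcal J(\varphi'-\varphi)\,\mathcal J(\varphi'+\varphi)}{2n}+O(n^{-1/4}).
$$
The moment formula for Poisson integrals reads
$$
\mathbb E\,\mathcal J(\phi)^2\mathcal J(\psi)^2=4n^2\|\phi\|^2\|\psi\|^2+8n^2\langle\phi,\psi\rangle^2+2n\int\phi^2\psi^2 ,
$$
and all three terms are nonnegative. Since $\|\varphi\|\ge c$, the upper bound in (13) gives $\|\varphi'+\varphi\|\ge c$ for small $h$. The lower bound in (13) then gives
$$
\operatorname{err}(p,p')\ge c|b(p')-b(p)|-C(h^2+n^{-1/2}).
$$
With probability at least $c$ we have $|b(P)-b(P^{(k)})|\ge c\delta$. For large $K$ and small $\delta_0$, (3) therefore gives $\operatorname{Var}\widehat V_k\ge c\delta^2-C\delta^4$. ∎

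### 5.3 Long runs of small systems

We now drop the large-volume model. Let $Y^p$ be an irreducible chain on a fixed finite set, with a fixed initial state. Its transitions $e=(y\to z)$ form a fixed set and have positive Lipschitz rates $a_e(p)$. Let $\pi^p$ be the stationary law and $\phi_e(p)=\pi^p(y)a_e(p)$ the stationary flux. Here $n$ denotes the length of the run and is a power of two.

Treat each transition as a separate reaction. Fix a compact interval in $(0,\infty)$ containing all $\phi_e(p)$ in its interior. Nothing else about $\pi^p$ is needed.

**Construction 3.** For $n=1$, run RTC with gamma clocks whose shapes equal one. For $n>1$:

1. Make a preliminary run of length $n/2$ by this same construction, with separate noise which is also common to all $p$.
2. Let $\hat m_e$ be its number of transitions $e$ divided by $n/2$, projected onto the fixed interval.
3. Run RTC for time $n$, using shapes $\hat m_e$ for $i\le n$ and one afterwards.

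The final run is exact, and the total simulated time is less than $2n$.

**Theorem 15.** *For every function $g$ on the state space, Construction 3 satisfies*
$$
\operatorname{Var}\Big(\int_0^ng(Y_t^{p'})\,dt-\int_0^ng(Y_t^p)\,dt\Big)\le C(1+nh^2).
$$
*If the rates are $C^3$, the central difference of time averages with step $n^{-1/3}$ estimates a partial derivative of $\pi^pg$ at an interior point with mean square error $O(1/n)$.*

*Proof.* Let $\mathcal L^p$ be the generator. The Poisson equation $\mathcal L^p\psi=\pi^pg-g$ has a solution which is Lipschitz in $p$. Dynkin's formula gives
$$
\int_0^ng(Y_t)\,dt-n\pi^pg=\sum_{e=(y\to z)}\big(\psi(z)-\psi(y)\big)M_e+O(1), \tag{17}
$$
where $M_e=M_e(n)=O(\sqrt n)$ by (F2).

Apply (17) to indicators of states. Up to $O(1)$, both $\Lambda_e-n\phi_e$ and the centered count $\Lambda_e+M_e-n\phi_e$ are then linear combinations of the martingales, with coefficients Lipschitz in $p$.

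In particular, the projection in step 2 acts with probability smaller than any power of $1/n$. So $n(\hat m_e-\phi_e)$ equals twice the centered count of the preliminary run, up to $O(1)$. It follows that
$$
\Lambda_e-n\hat m_e=O(\sqrt n),\qquad\hat m_e'-\hat m_e=O(\kappa/\sqrt n).
$$
Apply Lemma 5 conditionally on the preliminary runs, with $|\hat m_e'-\hat m_e|$ in place of $h$, and then average. The clocks are matched at $i_0=n$.

Let $D_n=\max_e\|M_e'-M_e\|_2$. The linear representations above give $\|H\|_2\le C(\kappa+D_n+D_{n/2})$. By Lemma 6,
$$
D_n\le C\kappa+C(D_n+D_{n/2})^{1/2},
$$
and hence $D_n\le C\kappa+\frac12D_{n/2}$. Since $\kappa$ increases with $n$, induction gives $D_n\le C\kappa$. Now (17) gives the variance bound.

By (17), the central difference with step $h$ has bias $O(h^2+1/(nh))$. Its variance is $O(1/n+1/(nh)^2)$. Take $h=n^{-1/3}$. ∎

A coupling with variance of order $nh$ leads instead to the familiar mean square error $n^{-4/5}$ for central differences [2, 15]. The rate $1/n$ is known for regenerative likelihood ratio estimators [16]. Theorem 15 obtains it by differencing two exact trajectories. Its constants depend on the chain, including its number of states.

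## Appendix A. Mathematical background

**(F1) Beta–gamma algebra.** The sum of independent gamma variables with scale one is gamma, with the sum of the shapes. It is independent of the vector of proportions.

**(F2) Moment inequalities.** Let $q\ge2$. For independent centered $X_i$, the inequalities of Rosenthal and Doob give
$$
\Big\|\max_k\Big|\sum_{i\le k}X_i\Big|\Big\|_q\le C_q\Big(\sum_i\mathbb EX_i^2\Big)^{1/2}+C_q\Big(\sum_i\mathbb E|X_i|^q\Big)^{1/q}.
$$
For a martingale starting at zero, with jumps bounded by one and predictable variation $\langle M\rangle$, the martingale form of Rosenthal's inequality gives
$$
\|\sup|M|\|_q\le C_q\big(1+\|\langle M\rangle\|_{q/2}^{1/2}\big).
$$

**(F3) Gamma quantiles** (Saunders and Moran [21]). For $0<a<b$, the function $Q(b,\cdot)-Q(a,\cdot)$ is nonnegative and nondecreasing, and $Q(b,\cdot)/Q(a,\cdot)$ is nonincreasing.

Here is a short proof. Let $F_a$ be the gamma distribution function and $T=Q(b,F_a(\cdot))$. By (F1), $T(x)\ge x$. Fix $k>0$.

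The function $F_b(kx)-F_a(x)$ has the sign of $k-T(x)/x$ and vanishes at $0$ and $\infty$. Its derivative has the sign of the concave function $(b-a)\log x+(1-k)x+\text{const}$. So it can change sign only from minus to plus.

The function $F_b(x+k)-F_a(x)$ has the sign of $k-(T(x)-x)$, is positive at $0$ and vanishes at $\infty$. Its derivative has the sign of $(b-1)\log(x+k)-(a-1)\log x+\text{const}$, which increases to infinity after at most one interval of decrease. So it can change sign only from plus to minus. Since $k$ is arbitrary, both monotonicity claims follow.

**(F4) Normal approximation.** Let $X_i$ be independent and centered, with total variance one. Bobkov [11] proved that the quantile coupling of $\sum_iX_i$ with a standard normal variable has $L^q$ distance at most $C_q(\sum_i\mathbb E|X_i|^{q+2})^{1/q}$. Splitting a gamma variable of shape $\mu\ge1$ into $\lfloor\mu\rfloor$ identically distributed summands gives, for standard normal $\eta$,
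$$
Q(\mu,\Psi(\eta))=\mu+\sqrt\mu\,\eta+O(1).
$$

**(F5) Bures distance** [10, 13]. The formula
$$
\varrho(S,\Sigma)^2=\operatorname{tr}S+\operatorname{tr}\Sigma-2\operatorname{tr}\big(S^{1/2}\Sigma S^{1/2}\big)^{1/2}
$$
defines a metric on covariance matrices, with $\varrho(S,\Sigma)\le|S^{1/2}-\Sigma^{1/2}|$. Any two square integrable random vectors satisfy Gelbrich's inequality
$$
\operatorname{Var}(X'-X)\ge\varrho(\operatorname{Cov}X,\operatorname{Cov}X')^2 .
$$

## Appendix B. Proof of Lemma 1

The process $V_t=1+v\cdot Y_t/n$ has upward jumps of size at most $C/n$, at total rate at most $CnV_t$. Comparison with a linear birth process gives nonexplosion and $\sup_{t\le T}V_t=O(1)$.

Letting $n\to\infty$ in the assumptions on the propensities gives $v\cdot F\le C(1+|x|)$ on the orthant, and $F_i\ge0$ where $x_i=0$. So $x^p$ stays in a compact subset of the orthant. The rest of (A1) follows from Gronwall's inequality.

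Let $\tau$ be the first time at which $|Z_t|>n$. Before $\tau$ we have $|a_l-n\lambda_l^p|\le C(1+|Z_t|)$. Gronwall's inequality and (F2) give $\sup_{t\le\tau\wedge T}|Z_t|=O(\sqrt n)$. Hence $\mathbb P(\tau\le T)\le C_qn^{-q/2}$ for every $q$. Since $\sup_t|Z_t|=O(n)$, the Cauchy–Schwarz inequality removes the stopping. This proves (A2).

If all $\lambda_l^p(t)$ are positive, (A3) follows from compactness.

For mass action kinetics, let $\underline s_l$ and $\overline s_l$ be the vectors of reactants and products. Then
$$
\dot x_i=\sum_l\overline s_{l,i}\lambda_l-x_iq_i,
$$
where $q_i$ is bounded and nonnegative. So $x_i(t)$ lies between two positive constant multiples of
$$
x_i(0)+\int_0^t\sum_l\overline s_{l,i}\lambda_l^p\,d\tau. \tag{18}
$$
Let $r_i\in\mathbb N\cup\{\infty\}$ be the order of vanishing of the analytic function $x_i$ at time zero. If $x_i(0)>0$, then $r_i=0$. Otherwise (18) gives
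$$
r_i=1+\min\{\underline s_l\cdot r:\ \overline s_{l,i}>0\},
$$
with $0\cdot\infty=0$ and $\min\emptyset=\infty$. These equations determine $\min(r_i,k)$ by induction on $k$. So $r_i$ does not depend on $p$.

Thus either $x_i$ vanishes identically for all $p$, or $x_i=t^{r_i}z_i(p,t)$. In the second case, Taylor's formula with integral remainder shows that $z_i$ is continuous and Lipschitz in $p$. It is positive at $t=0$ by the definition of $r_i$, and for $t>0$ because (18) is nondecreasing. Each $\lambda_l^p(t)$ is therefore either identically zero, or a fixed power of $t$ times a function which is bounded below and Lipschitz in $p$. This proves (A3). ∎
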